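\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\pr}{profit}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\tilde w}
\newcommand{\Walk}{\textsc{Walk}}

\begin{document}

\title{TSP with Predictions: The Time Needed to Beat $\OPT+2\eta$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
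A heatmap for the metric Traveling Salesperson Problem (TSP) predicts which edges belong to an optimal tour. Eliáš, Grandoni, Polak and Vercesi showed how to turn a heatmap with weighted L1 error $\eta$ into a tour of weight $\OPT+2\eta$. Li then proved that lowering the constant $2$ is NP-hard. We ask how much time it takes to lower it to $2-\eps$, for a small constant $\eps$.

We give a deterministic algorithm running in time $\exp(n^{(1/4+o(1))\eps})$, where $o(1)$ refers to $\eps\to0$. Conversely, if 3-SAT with $m$ clauses requires time $\exp(m^{\sigma-o(1)})$, then every such algorithm requires time $\exp(n^{(\sigma/4-o(1))\eps})$, even on predictions without false positives. The optimal exponent of $n$ is therefore $\Theta(\eps)$ unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, and the constant $1/4$ is optimal if 3-SAT requires time $\exp(m^{1-o(1)})$.
\end{abstract}

\section{Introduction}

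In the metric Traveling Salesperson Problem (TSP), we look for a shortest round trip through $n$ cities. Many learned solvers first produce a \emph{heatmap}, which scores every edge by how likely it is to be used, and then decode the heatmap into a tour. Eliáš, Grandoni, Polak and Vercesi~\cite{EGPV} gave an $O(n^3)$-time decoder that exceeds the optimum by at most $2\eta$, where $\eta$ is the weighted L1 error of the heatmap.

Our main result describes how far this guarantee can be improved in a given amount of time. For small $\delta>0$, time $2^{n^\delta}$ suffices to replace the coefficient $2$ by roughly $2-4\delta$. A reduction from 3-SAT shows that this is the limit, including the constant $4$, unless 3-SAT with $m$ clauses can be solved in time $2^{m^{1-\Omega(1)}}$. The result belongs to two lines of research.

\paragraph{Algorithms with predictions.}
Here one wants the best possible dependence of the solution on the prediction error. Eliáš et al.\ ruled out coefficients below $1/122$ unless $\mathrm P=\mathrm{NP}$, and Li~\cite{Li} recently ruled out every constant below $2$. This settles the constant for polynomial time. It leaves open whether, for instance, the coefficient $1.99$ needs nearly exponential time, as the exact solution of TSP is believed to. We show that it does not.

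\paragraph{Approximation in subexponential time.}
For a few problems, the time needed to go past an NP-hardness threshold is understood. The standard example is Set Cover, where ratio $(1-\eps)\ln n$ takes time about $2^{n^\eps}$ under suitable hypotheses~\cite{CKW,CKL}. We obtain a trade-off of this kind between two \emph{constant} guarantees: each small improvement of the coefficient is NP-hard, yet it is available in time $2^{n^\delta}$ with a correspondingly small $\delta$.

\subsection{Our results}

\paragraph{The setting.}
Let $(V,E)$ be a complete graph on $n\ge3$ vertices with nonnegative rational weights $w$ that satisfy the triangle inequality. A tour is a Hamiltonian cycle. As in~\cite{EGPV}, the error of a heatmap $p\in[0,1]^E$ with respect to a tour $X^*$ is
\[
\eta=\eta(p,X^*)=\sum_{e\in E}\bigl|p_e-\chi^{X^*}(e)\bigr|\,w(e).
\]
A \emph{prediction} is a set $P\subseteq E$, identified with the heatmap $\chi^P$. Running times omit factors polynomial in the input length.

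\paragraph{Upper bound.}
Our algorithm has a depth parameter $h$.

\begin{theorem}\label{thm:upper}
There is a deterministic algorithm which, given a metric TSP instance, a heatmap $p$ and an integer $2\le h\le n$, runs in time $\exp(O(n^{1/h}h^6\log^3n))$ and finds a tour $X$ such that, for every tour $X^*$,
\[
w(X)\le w(X^*)+\Bigl(2-\frac{4}{h+5+\ln(h+1)}+\frac4{h^2}\Bigr)\,\eta(p,X^*).
\]
\end{theorem}

The coefficient is $2-4/h+O(h^{-2}\log h)$. Taking $h\approx\log n/\log\log n$ gives the coefficient $2-(4-o(1))\log\log n/\log n$ in quasi-polynomial time.

\paragraph{Lower bound.}
The same relation between $2-4/h$ and $n^{1/h}$ appears in our reduction.

\begin{theorem}\label{thm:lower}
For every fixed integer $h\ge2$ there are an integer $d=h+O(\log h)$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula $\varphi$ with $m$ clauses to a metric TSP instance on $n\le m^{d+o(1)}$ vertices, a prediction $P$, and numbers $W$ and $\bar\eta$.
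\begin{enumerate}
\item If $\varphi$ is satisfiable, then $\OPT=W$, and some optimal tour $X^*\supseteq P$ has $\eta(P,X^*)\le\bar\eta$.
\item If $\varphi$ is unsatisfiable, then $\OPT>W+(2-4/h)\,\bar\eta$.
\end{enumerate}
\end{theorem}

\paragraph{The trade-off.}
Let $\delta(\eps)$ be the infimum of all $\delta>0$ such that some deterministic algorithm running in time $2^{O(n^\delta)}$ guarantees $w(X)\le w(X^*)+(2-\eps)\eta(p,X^*)$ for all tours $X^*$. Let $\sigma\in[0,1]$ be the infimum of all $x>0$ such that 3-SAT with $m$ clauses can be decided in time $2^{O(m^x)}$.

\begin{corollary}\label{cor:main}
As $\eps\to0$,
\[
\sigma\cdot\Bigl(\frac\eps4-O\bigl(\eps^2\log\tfrac1\eps\bigr)\Bigr)\;\le\;\delta(\eps)\;\le\;\frac\eps4+O\bigl(\eps^2\log\tfrac1\eps\bigr).
\]
The lower bound also holds for algorithms that only have to work when $P$ is contained in an optimal tour $X^*$, and only have to compete with such a tour.
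\end{corollary}

We have $\sigma>0$ unless NP is contained in $\mathrm{SUBEXP}=\bigcap_{x>0}\mathrm{DTIME}(2^{n^x})$. Under this assumption, $\delta(\eps)=\Theta(\eps)$. If $\sigma=1$, the two bounds agree in the leading term.

We do not assume the Exponential Time Hypothesis, which has recently been reported to be false~\cite{ETH}. A $2^{o(m)}$-time algorithm is compatible with $\sigma=1$, and we know of no proof that $\sigma<1$.

\paragraph{Where the constant comes from.}
Both proofs concern walks that fix the parity of the prediction while doing other useful work, such as connecting its components. Each unit of useful work saves two units of weight. In the algorithm, a level of recursion turns an $\alpha$-approximation of the useful work into roughly a $(1-e^{-\alpha})$-approximation. In the reduction, a level of composition lowers the achievable fraction of useful work by the same rule. After $h$ levels, the fraction is about $2/h$, and the saving is about $4\eta/h$.

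\section{Related work}

\paragraph{TSP with predictions.}
Antoniadis et al.~\cite{AEPV} studied approximation algorithms that receive a predicted solution, and Eliáš et al.~\cite{EGPV} treated TSP. The closest work to ours is by Li~\cite{Li}. Besides the NP-hardness mentioned above, it gives a polynomial-time decoder for the squared error, which also handles asymmetric costs. On predictions $P\subseteq E$ in symmetric instances, its guarantee is again $2\eta$.

Li's reduction starts from three-dimensional matching and builds a graph with labeled edges. It then ties together the occurrences of each label with predicted paths of three heavy edges. We use this last step, with minor changes, in Section~\ref{sec:totsp}. Our contribution on the hardness side is the rate. The labeled graph must have size $m^{h+O(\log h)}$ to match the algorithm, so almost every level of its construction has to lose as much as possible.

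\paragraph{Recursive hardness constructions.}
Amplifying a gap by substituting a labeled graph into itself is due to Couëtoux, Nakache and Vaxès~\cite{CNV}, and is also used in~\cite{Li}. Halperin and Krauthgamer~\cite{HK} used a related recursion for Group Steiner Tree. A single level of our construction is Feige's partition system~\cite{Feige}, applied to a projection game with agreement soundness as in Moshkovitz~\cite{Mos}.

\paragraph{Submodular walks.}
Our subroutine for finding walks builds on the recursive greedy algorithm of Chekuri and Pál~\cite{CP}. It combines partial walks by a discrete version of continuous greedy~\cite{CCPV}. The ratio $1-e^{-\alpha}$ from an $\alpha$-approximate oracle is known from assignment problems~\cite{FGMS}. Chekuri et al.~\cite{CRSVZ} relate submodular maximization over bipartite perfect matchings to submodular orienteering. Our improvement step is in the same spirit. However, our graphs are undirected and not bipartite, so two partial walks may try to remove the same edge from opposite directions. We separate them using distances in the graph.

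\section{Notation and preliminaries}

For a multiset $F$ of edges, $\odd(F)$ is the set of vertices of odd degree. An \emph{$S$-join} is an edge set $J$ with $\odd(J)=S$. A minimum $S$-join can be found in polynomial time~\cite{EJ}. A connected spanning multiset with all degrees even can be short-cut to a tour of no greater weight.

For a prediction $P$ and a tour $X^*$, we write $H^+=P\setminus X^*$ and $H^-=X^*\setminus P$, so that $\eta=w(H^+)+w(H^-)$. Logarithms written $\log$ are binary, and $0^0=1$. All other notation is local to its section.

A \emph{projection game} consists of a bipartite multigraph $(A,Z,F)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e\colon\Sigma\to\Sigma'$ for each $e\in F$. A labeling $x$ of $A$ by $\Sigma$ and of $Z$ by $\Sigma'$ satisfies the edge $e=az$ if $\pi_e(x(a))=x(z)$.

\begin{proposition}[Moshkovitz and Raz~\cite{MR}]\label{prop:MR}
For every fixed $\zeta>0$, a 3-CNF formula with $m$ clauses can be transformed in polynomial time into a projection game with $m^{1+o(1)}$ edges and alphabets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\zeta$ fraction of them.
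\end{proposition}

We also use expanders (see, e.g., \cite{Dinur}, and take powers). For every $\zeta>0$ there is a constant $\Delta$ such that $\Delta$-regular multigraphs on any number of vertices, with all nontrivial normalized eigenvalues in $[-\zeta,\zeta]$, can be built in polynomial time. If a set of vertices has density $\mu$, then two distinct positions of a stationary random walk both lie in it with probability at most $\mu^2+\zeta\mu$.

\section{Algorithm for metric TSP}\label{sec:alg}

It suffices to handle predictions $P\subseteq E$. Indeed, let $P_\theta=\{e: p_e\ge\theta\}$. For $\theta$ uniform in $(0,1]$ we have $\E[\eta(P_\theta,X^*)]=\eta(p,X^*)$. There are at most $|E|+1$ distinct sets $P_\theta$, so we can try them all and keep the best tour.

Fix $h$, and define $\alpha_0,\dots,\alpha_h$ by
\begin{equation}\label{eq:alpha}
\alpha_0=1,\qquad \frac1{\alpha_{i+1}}=\frac1{\alpha_i}+\frac12+\frac1{2h}+\frac1{2(i+2)}.
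\end{equation}
Let $\beta=\alpha_h/(1+\alpha_h)$. Summing~\eqref{eq:alpha} gives
\begin{equation}\label{eq:beta}
\frac{2}{h+5+\ln(h+1)}\le\beta\le\frac12 .
\end{equation}

\subsection{Algorithm 1 and proof of Theorem~\ref{thm:upper}}

Our algorithm changes $P$ along an $\odd(P)$-join $J$, and then connects the result with doubled edges. A minimum-weight join would give the coefficient $2$. We do better by choosing a join which also connects components of $P$, or removes edges that $P$ does not need. One matroid measures both savings, and the following theorem finds the join.

\begin{theorem}\label{thm:join}
Let $K$ be a multigraph with at most $\bar n$ vertices and at most $\bar n$ edges. Let $r$ be a matroid rank function on its edges, given by an oracle, and let $2\le h\le L\le\bar n$ be integers. Suppose that $K$ has an $S$-join with at most $L$ edges. In time $\exp(O(L^{1/h}h^6\log^3\bar n))$ we can find an $S$-join $J$ such that
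\[
|J|-2r(J)\le|J^*|-2\beta\,r(J^*)+L/h^2
\]
for every $S$-join $J^*$ with $|J^*|\le L$.
\end{theorem}

We first describe the matroid. Let $\tw\colon E\to\mathbb Z_{\ge0}$ be integer weights, not necessarily metric. For an integer $t\ge1$, let $E_t=\{e:\tw(e)\ge t\}$. For $A\subseteq E$, let $\kappa_t(A)+1$ be the number of components of $(V,A\cup(E\setminus E_t))$. By Kruskal's algorithm, the cheapest set of edges whose addition makes $(V,A)$ connected has weight
\[
\mst(A)=\sum_{t\ge1}\kappa_t(A).
\]
For $A\subseteq E_t$, define
\[
r_t(A)=\bigl[\kappa_t(P)-\kappa_t(P\cup A)\bigr]+\bigl[\,|A\cap P|+\kappa_t(P)-\kappa_t(P\setminus A)\bigr].
\]
The first bracket is the rank of $A\setminus P$ in the graphic matroid obtained by contracting $P\cup(E\setminus E_t)$. The second is the rank of $A\cap P$ in the cographic matroid of $(V,P\cup(E\setminus E_t))$. Hence $r_t$ is a matroid rank function. For $A\subseteq E$, put $r(A)=\sum_{t\ge1}r_t(A\cap E_t)$.

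To apply Theorem~\ref{thm:join}, we build a graph $K$. Delete the edges with $\tw(e)>L$ and contract those with $\tw(e)=0$. Replace every other edge $e$ by a path with edges $(e,1),\dots,(e,\tw(e))$. The matroid on $K$ is the direct sum of the matroids $r_t$, where $(e,t)$ represents $e$ in the $t$-th summand. Let $S$ consist of the vertices of $K$ that contain an odd number of vertices of $\odd(P)$.

An $S$-join of $K$ uses each subdivided edge entirely or not at all. Adding edges of weight zero therefore turns it into an $\odd(P)$-join $J$, and its size and rank in $K$ are $\tw(J)$ and $r(J)$. Conversely, every $\odd(P)$-join of weight at most $L$ arises from an $S$-join with this size and rank.

\medskip\noindent\textbf{Algorithm 1.} Set $L=2nh^2$. For every $\mu=2^iw(e)/L$, where $w(e)>0$ and $0\le i\le\lceil2\log n\rceil$, do the following.
\begin{enumerate}
\item Set $\tw=\lfloor w/\mu\rfloor$ and build $K$. Skip this $\mu$ if $K$ has no $S$-join with at most $L$ edges.
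\item Obtain an $\odd(P)$-join $J$ from Theorem~\ref{thm:join}.
\item Let $Y$ be $P\Delta J$ together with two copies of a connecting set of weight $\mst(P\Delta J)$.
\item Fix a spanning tree of $Y$, and delete cycles from the rest of $Y$ until at most $2n$ edges remain in total. Short-cut the result.
\end{enumerate}
Return the best of these tours and the tour of weight at most $w(X^*)+2\eta$ found by the deterministic algorithm of~\cite[Theorem~4.3]{EGPV}.

\begin{lemma}\label{lem:cost}
The multiset $Y$ is connected, has even degrees, and satisfies
\[
\tw(Y)\le\tw(P)+2\mst(P)+\tw(J)-2r(J).
\]
\end{lemma}

\begin{proof}
The first two claims are clear. Let $J_t=J\cap E_t$. Adding $J_t\setminus P$ to $P\setminus J_t$ reduces the number of components at least as much as adding it to $P$. Therefore
\[
\kappa_t(P\Delta J)\le\kappa_t(P\setminus J_t)-\bigl[\kappa_t(P)-\kappa_t(P\cup J_t)\bigr]=\kappa_t(P)+|J_t\cap P|-r_t(J_t).
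\]
Summing over $t$ gives $\mst(P\Delta J)\le\mst(P)+\tw(J\cap P)-r(J)$. Now add twice this inequality to the identity $\tw(P\Delta J)=\tw(P)+\tw(J)-2\tw(J\cap P)$.
\end{proof}

\begin{lemma}\label{lem:ref}
Let $J^*=P\Delta X^*$ and $g=\tw(H^-)-\mst(P)$. Then $g\ge0$, and
\[
r(J^*)\ge\tw(J^*)-2g,\qquad \tw(P)+2\mst(P)=\tw(X^*)+\tw(J^*)-2g.
\]
\end{lemma}

\begin{proof}
Adding $H^-$ to $P\setminus H^+$ gives the connected graph $X^*$. Hence $g\ge0$. For $J_t^*=J^*\cap E_t$, it also follows that $\kappa_t(P\cup J_t^*)=0$ and $\kappa_t(P\setminus J_t^*)\le|H^-\cap E_t|$. So
\[
r_t(J_t^*)\ge2\kappa_t(P)+|H^+\cap E_t|-|H^-\cap E_t|.
\]
Summing over $t$ proves the inequality. The equality follows from $\tw(P)=\tw(X^*)+\tw(H^+)-\tw(H^-)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\eta=0$, the tour from~\cite{EGPV} suffices. Otherwise, $\eta$ is between one and $n^2$ times the weight of the heaviest mispredicted edge. So some candidate $\mu$ satisfies $\eta\le\mu L\le2\eta$.

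For this $\mu$, the $\odd(P)$-join $J^*=P\Delta X^*$ has $\tw(J^*)\le\eta/\mu\le L$. Theorem~\ref{thm:join} and the two lemmas give
\begin{align*}
\tw(Y)&\le\tw(X^*)+2\tw(J^*)-2g-2\beta\bigl(\tw(J^*)-2g\bigr)+L/h^2\\
&\le\tw(X^*)+(2-2\beta)\,\tw(J^*)+L/h^2,
\end{align*}
where we used $\beta\le1/2$ and $g\ge0$. Step 4 preserves connectivity and parity. Each of the at most $2n$ remaining edges was rounded by less than $\mu$. Thus
\[
w(X)\le\mu\bigl(\tw(Y)+2n\bigr)\le w(X^*)+(2-2\beta)\eta+4\eta/h^2.
\]
The guarantee follows from~\eqref{eq:beta}. For the running time, take $\bar n=n^2L$ and note that $L^{1/h}=O(n^{1/h})$.
\end{proof}

\subsection{Finding a join of large rank}

We prove Theorem~\ref{thm:join} by local search. Replace $r$ by its truncation $\min\{r,L\}$. This is again a matroid rank function, it leaves $r(J^*)$ unchanged, and it only makes the claim stronger. Set
\[
\lambda=\frac1{1+\alpha_h},\qquad \nu=\frac1{4h^2\lceil\log(8L)\rceil},\qquad \rho=\frac\nu{10},\qquad \gamma=\frac\nu{2h},\qquad k=\bigl\lceil(4L)^{1/h}\bigr\rceil.
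\]
We start with a minimum $S$-join and decrease the potential $\Phi(J)=|J|-2\lambda r(J)$. Throughout the search, $-2L\le\Phi(J)\le L$, and hence $|J|\le3L$.

Let $J$ be the current join and let $I$ be a maximal independent subset of $J$. A \emph{marked walk} is a walk in $K$ in which some steps are marked. The marked steps must traverse \emph{pairwise distinct} edges of $J$. Marked steps will remove edges from $J$, and unmarked steps will add edges to it. The \emph{cost} $c(W)$ of a marked walk is the sum of the costs of its steps:
\begin{itemize}
\item an unmarked step costs $1$;
\item a marked step on $J\setminus I$ costs $-1$;
\item a marked step on $I$ costs $2\lambda-1$.
\end{itemize}
All step costs lie in $[-1,1]$. Let $f_J(A)=r(J\cup A)-r(J)$. We apply set functions to a walk by applying them to the set of its edges.

\begin{lemma}\label{lem:step}
From a closed marked walk $W$ we can compute an $S$-join $J'$ with
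\[
\Phi(J')\le\Phi(J)+c(W)-2\lambda f_J(W).
\]
\end{lemma}

\begin{proof}
Remove from $J$ the set $D$ of edges traversed by marked steps, and add one edge for every unmarked step. The resulting multiset has odd degrees exactly on $S$. It contains $I\setminus D$ and all edges of $W$ outside $J$, so its rank is at least $r(J)-|I\cap D|+f_J(W)$. Its potential, with edges counted with multiplicity, thus satisfies the bound.

Finally, delete pairs of copies of the same edge until a set remains. Each deletion reduces the size by $2$ and the rank by at most $1$, so the potential does not increase.
\end{proof}

For a closed marked walk $C$, let $\pr(C)=2\lambda\alpha_hf_J(C)-c(C)$. We call $C$ \emph{good} if its length $\ell$ satisfies $1\le\ell\le4L$ and $\pr(C)\ge\nu\ell\log(2\ell)$.

\begin{lemma}\label{lem:localopt}
If no closed marked walk is good, then $J$ satisfies the inequality in Theorem~\ref{thm:join}.
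\end{lemma}

\begin{proof}
Decompose $J\Delta J^*$ into cycles and mark the edges of $J$ on them. The cycles have at most $4L$ edges in total, so their profits sum to at most $4L\nu\log(8L)\le L/h^2$.

By submodularity, their $f_J$-values sum to at least $r(J\cup J^*)-r(J)\ge r(J^*)-r(J)$. Their costs sum to $|J^*|-|J|+2\lambda|I\setminus J^*|$, which is at most $|J^*|-|J|+2\lambda r(J)$. Therefore
\[
2\lambda\alpha_h\bigl(r(J^*)-r(J)\bigr)-|J^*|+|J|-2\lambda r(J)\le L/h^2.
\]
Since $\lambda(1+\alpha_h)=1$ and $\lambda\alpha_h=\beta$, this is the claim.
\end{proof}

We would like to build a good walk from separately computed pieces, but two pieces might mark the same edge. The logarithm in the definition of a good walk lets us avoid this. Call a walk $v_0,\dots,v_\ell$, closed or not, \emph{straight} if
\[
\dist_K(v_x,v_y)\ge\rho\min\{|x-y|,\ \ell-|x-y|\}\qquad\text{for all }0\le x,y\le\ell.
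\]
Every subwalk of a straight walk is straight.

\begin{lemma}\label{lem:straight}
A shortest good closed marked walk $C$ is straight.
\end{lemma}

\begin{proof}
Suppose that two positions cut $C$ into arcs of lengths $\ell_1\le\ell_2$, and that their distance in $K$ is $\ell_0<\rho\ell_1$. Close each arc with a shortest path of unmarked steps. We obtain closed marked walks $C_1$ and $C_2$ of lengths $\ell_1+\ell_0\le3\ell/4$ and $\ell_2+\ell_0<\ell$. Neither of them is good.

By subadditivity of $f_J$, we have $\pr(C_1)+\pr(C_2)\ge\pr(C)-2\ell_0$. Writing $\Lambda=\log(2\ell)$ and using $\log(4/3)>0.4$, we get
\[
\nu\ell\Lambda-2\ell_0<\nu(\ell_1+\ell_0)(\Lambda-0.4)+\nu(\ell_2+\ell_0)\Lambda\le\nu\ell\Lambda+2\ell_0\nu\Lambda-0.4\,\nu\ell_1.
\]
Since $\nu\Lambda\le1$, this gives $\ell_0>\nu\ell_1/10=\rho\ell_1$, a contradiction.
\end{proof}

The next lemma, proved in Section~\ref{sec:walk}, finds a walk that competes with any straight walk.

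\begin{lemma}\label{lem:walk}
There is a procedure $\Walk(i,u,v,b,D,f)$ with the following properties. Its input is an integer $0\le i\le h$, vertices $u,v$, a budget $b$, a set $D\subseteq J$, and a monotone submodular function $f$ with $f(\emptyset)=0$. It returns either nothing or a marked $u$--$v$ walk of cost at most $b$ whose marked edges lie in $D$.

Suppose that $Q$ is a straight marked $u$--$v$ walk whose marked edges lie in $D$, that its length is $\ell\le\min\{k^i,4L\}$, and that $c(Q)+i\gamma\ell\le b$. Then the procedure returns a walk $W$ with $f(W)\ge\alpha_if(Q)$.

Its running time, including evaluations of $f$, is $\exp(O(kh^6\log^3\bar n))$.
\end{lemma}

Let $\mathcal B_i$ be the set of numbers
\[
x-y+(2\lambda-1)z+i\gamma(x+y+z),
\]
where $x,y,z\ge0$ are integers with $x+y+z\le4L$. This set has $O(L^3)$ elements. It contains $c(Q)+i\gamma\ell$ for every marked walk $Q$ of length $\ell\le4L$.

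\begin{proof}[Proof of Theorem~\ref{thm:join}]
In each iteration, call $\Walk(h,v,v,b,J,f_J)$ for all vertices $v$ and all $b\in\mathcal B_h$. If some returned walk satisfies $2\lambda f_J(W)-c(W)\ge\nu/2$, apply Lemma~\ref{lem:step}. Otherwise, stop. The range of $\Phi$ bounds the number of iterations by $O(L/\nu)$.

Suppose that a good walk exists. Let $C$ be a shortest one, and let $\ell$ be its length. It is straight by Lemma~\ref{lem:straight}. The call with its starting vertex and $b=c(C)+h\gamma\ell$ returns a walk $W$ with
\[
2\lambda f_J(W)-c(W)\ge\pr(C)-\nu\ell/2\ge\nu/2.
\]
Hence the search stops only when no good walk exists, and Lemma~\ref{lem:localopt} applies.
\end{proof}

\subsection{Finding a walk}\label{sec:walk}

Let $\bar k=\lceil8k/(\rho\gamma)\rceil$. A \emph{plan} for the call $\Walk(i,u,v,b,D,f)$, with $i\ge1$, consists of:
\begin{itemize}
\item waypoints $u=u_0,u_1,\dots,u_{k'}=v$, where $1\le k'\le k$;
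\item budgets $b_1,\dots,b_{k'}\in\mathcal B_{i-1}$ whose sum is at most $b$;
\item a nonempty list of at most $\bar k$ vertices, called \emph{samples}, each with a label in $\{1,\dots,k'\}$.
\end{itemize}
The distance from a vertex to an edge is its distance to the closer endpoint. Assign each edge of $D$ the label of its nearest sample, breaking ties by the order of the list. This partitions $D$ into sets $D_1,\dots,D_{k'}$.

\medskip\noindent\textbf{Algorithm 2:} $\Walk(i,u,v,b,D,f)$.
\begin{enumerate}
\item Take as candidates all marked $u$--$v$ walks of length less than $\bar k$ and cost at most $b$ whose marked edges lie in $D$.
\item If $i\ge1$, perform $h$ passes for every plan. In each pass, call $\Walk(i-1,u_{a-1},u_a,b_a,D_a,f')$ for $a=1,\dots,k'$ in turn. Here
\[
f'(A)=\E\bigl[f(\mathcal R\cup A)-f(\mathcal R)\bigr],
\]
where $\mathcal R$ is the union of a random family of the walks found so far for this plan, each taken independently with probability $1/h$. The expectation is computed by enumeration. Abandon the plan if a call returns nothing.
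\item For each plan that was not abandoned, add as candidates all $h^{k'}$ concatenations that use one of the $h$ walks found for each $a$.
\item Return a candidate maximizing $f$, if there is one.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
The sets $D_a$ are disjoint and the budgets sum to at most $b$, so all candidates are feasible. Each $f'$ is monotone and submodular, with $f'(\emptyset)=0$. We prove the approximation guarantee by induction on $i$. If $\ell<\bar k$, which includes the case $i=0$, then $Q$ is itself a candidate. Assume now that $\ell\ge\bar k$.

\emph{The right plan.}
Let $Q=v_0,\dots,v_\ell$, with step $j$ going from $v_j$ to $v_{j+1}$. Cut $Q$ into pieces $Q_1,\dots,Q_{k'}$ of lengths $\ell_a\le k^{i-1}$, where $k'\le k$, and use their endpoints as waypoints. Take as samples the vertices $v_x$ whose index $x<\ell$ is divisible by $\lceil\ell/\bar k\rceil$. Label $v_x$ by the piece containing step $x$.

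The edge of any step $j$ has a sample within distance $\ell/\bar k$. Let $v_x$ be its nearest sample. By straightness, the cyclic distance between $x$ and $j$ modulo $\ell$ is at most
\[
\frac{\ell}{\rho\bar k}+1\le\frac{2\ell}{\rho\bar k}.
\]
So step $j$ can receive the label of another piece only if it is among the first or the last $2\ell/(\rho\bar k)$ steps of its own piece. There are at most $4k\ell/(\rho\bar k)\le\gamma\ell/2$ such steps.

Unmark all of them. This increases the total cost by at most $\gamma\ell$, and now the marked edges of $Q_a$ lie in $D_a$. The budgets $b_a=c(Q_a)+(i-1)\gamma\ell_a$ then sum to at most $b$. We have obtained a plan in which the induction hypothesis applies to every call, with $Q_a$ as the reference walk.

\emph{The value of this plan.}
Write $\alpha=\alpha_{i-1}$. Let $\mathcal R_j$ be the random union after pass $j$, and let $F_j=\E[f(\mathcal R_j)]$. The walk found for piece $a$ in pass $j$ increases $\E[f(\mathcal R)]$ by at least
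\[
\frac\alpha h\,f'(Q_a)\ge\frac\alpha h\,\E\bigl[f(\mathcal R_j\cup Q_a)-f(\mathcal R_j)\bigr],
\]
where the inequality is submodularity. Summing over $a$ gives $F_j-F_{j-1}\ge\frac\alpha h(f(Q)-F_j)$. Since $F_0=0$, it follows that
\[
F_h\ge\bigl(1-(1+\alpha/h)^{-h}\bigr)f(Q).
\]
Let $\theta=\frac12(1-1/h)$. The binomial theorem gives $(1+\alpha/h)^h\ge1+\alpha+\theta\alpha^2$. Hence
\[
\frac1{1-(1+\alpha/h)^{-h}}\le1+\frac1{\alpha(1+\theta\alpha)}\le\frac1\alpha+\frac12+\frac1{2h}+\frac\alpha4\le\frac1{\alpha_i},
\]
where the last step uses~\eqref{eq:alpha} and $\alpha\le2/(i+1)$. Thus $F_h\ge\alpha_if(Q)$.

Now, for one piece at a time, replace the independent selection among its $h$ walks by one uniformly random walk. Condition on the union $A$ of the walks selected for the other pieces. By subadditivity, the independent selection adds at most $\frac1h\sum_W(f(A\cup W)-f(A))$ in expectation. The uniform choice adds exactly this much. So some concatenation has value at least $F_h$.

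\emph{Running time.}
Each call considers $\bar n^{O(\bar k)}$ short walks and plans. Each plan makes at most $hk$ recursive calls and gives at most $h^k$ candidates. An evaluation of $f'$ takes $O(2^{hk})$ evaluations of $f$, and the depth of the recursion is $h$. The total time is $\exp(O(h\bar k\log\bar n+h^2k))$. The claim follows from $\bar k=O(kh^5\log^2\bar n)$.
\end{proof}

\section{Lower bound: the exponent $\eps/4$}\label{sec:lower}

A \emph{network} is a multigraph with two terminals $s\ne t$, a set $U$ of colors, and a color on each edge, such that every simple $s$--$t$ path has exactly $|U|$ edges. We call these paths \emph{routes}. A route is \emph{rainbow} if it uses every color. We write $\col(A)$ for the number of colors on an edge set $A$.

In the final TSP instance, each color will represent components of the prediction that have to be connected. A rainbow route connects all of them while fixing the parity. For an unsatisfiable formula, we need routes to see few colors. We also need cycles to be essentially no cheaper than doubled edges, which cost two per color. Fix $h\ge2$, and put $R=h(h+4)$.

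\begin{theorem}\label{thm:network}
There are an integer $d=h+O(\log h)$ and a polynomial-time reduction from 3-CNF formulas $\varphi$ with $m$ clauses to networks $G$ with at most $m^{d+o(1)}$ edges, such that the following hold. If $\varphi$ is satisfiable, then $G$ has a rainbow route. Otherwise,
\begin{enumerate}
\item every route has at most $\alpha|U|$ colors, where $\alpha=\frac2{h+4}+\frac1R$, and
\item every cycle $C$ has $\col(C)\le\frac{R+1}{2R}\,|C|$.
\end{enumerate}
\end{theorem}

\subsection{One level}

A \emph{basic network} is a series composition of \emph{blocks}. Each block consists of internally disjoint parallel paths of equal length, called \emph{options}. Given a list of $j$ routes, possibly with repetitions, let $j(c)$ be the total number of times they traverse an edge of color $c$.

The next lemma says that, for an unsatisfiable formula, $j(c)$ is essentially no better than a Poisson variable with mean $j$.

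\begin{lemma}\label{lem:base}
For every fixed $\xi\in(0,1)$, we can map $\varphi$ in polynomial time to a basic network $B$ with $m^{1+o(1)}$ edges. If $\varphi$ is satisfiable, then $B$ has a rainbow route. Otherwise, for every $j\ge0$, every list of $j$ routes and every $q\in[0,1-\xi]$, a uniformly random color $c$ satisfies
\[
\E\bigl[q^{j(c)}\bigr]\ge e^{-j(1-q)}-\xi.
\]
\end{lemma}

\begin{proof}
For $j>j_0:=\lceil\xi^{-1}\ln(1/\xi)\rceil$ the right-hand side is negative, so we consider only $j\le j_0$. Let $D=\lceil2j_0/\xi\rceil$ and $\zeta=\xi/(4D^2j_0^2)$. Apply Proposition~\ref{prop:MR} with this $\zeta$, and discard isolated vertices.

For each $z\in Z$, place a $\Delta$-regular expander with eigenvalue bound $\zeta$ on the set $F_z$ of edges incident to $z$. A \emph{test} $\tau$ is a walk $(e_1,\dots,e_D)$ in one of these expanders, counted with multiplicity. There are $|F|\Delta^{D-1}$ tests. The colors are the pairs $(\tau,y)$, where $y$ is a function from $\Sigma'$ to $\{1,\dots,D\}$.

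There is a block for every $a\in A$, with an option for every $x\in\Sigma$. This option has one edge of color $(\tau,y)$ for every triple $(\tau,i,y)$ such that
\[
e_i\text{ is incident to }a\qquad\text{and}\qquad y(\pi_{e_i}(x))=i.
\]
For fixed $\tau$ and $i$, there are $D^{|\Sigma'|-1}$ such functions $y$, whatever $x$ is. So the options of a block have equal length, and the length of a route equals the number of colors. The network has $O(|F|)$ edges, and its routes correspond to labelings of $A$.

Suppose that a labeling $x$ satisfies all edges. Its route contains a color $(\tau,y)$, with $\tau$ a test at $z$, exactly once, namely for $i=y(x(z))$. So this route is rainbow.

Now suppose that $\varphi$ is unsatisfiable, and fix labelings $x_1,\dots,x_j$ of $A$. For $e=az$, let
\[
L(e)=\{\pi_e(x_1(a)),\dots,\pi_e(x_j(a))\}.
\]
Call a test \emph{clean} if the sets $L(e_1),\dots,L(e_D)$ are pairwise disjoint.

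For $b\in\Sigma'$, let $\mu_{z,b}$ be the fraction of edges $e\in F_z$ with $b\in L(e)$. Then $\sum_b\mu_{z,b}\le j$. In a random test at $z$, the lists at two given positions intersect with probability at most
\[
\sum_b(\mu_{z,b}^2+\zeta\mu_{z,b})\le j\bigl(\max_b\mu_{z,b}+\zeta\bigr).
\]
Label each $z$ with a maximizing $b$. Together with these labels, each of $x_1,\dots,x_j$ satisfies at most a $\zeta$ fraction of the edges. So the average of $\max_b\mu_{z,b}$, weighted by $|F_z|$, is at most $j\zeta$. By a union bound, a random test fails to be clean with probability at most $2D^2j^2\zeta\le\xi/2$.

Fix a clean test $\tau$ and choose $y$ at random. Let $n_{i,b}$ be the number of our labelings that project to $b$ along $e_i$. For the color $c=(\tau,y)$,
\[
j(c)=\sum_{i=1}^D\sum_{b\in L(e_i)}n_{i,b}\,\mathbf 1[y(b)=i],\qquad\text{where}\quad\sum_{i,b}n_{i,b}=Dj.
\]
The indicators involve distinct coordinates of $y$, so they are independent. Applying Jensen's inequality to each of them gives
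\[
\E\bigl[q^{j(c)}\bigr]\ge\Bigl(1-\frac{1-q}D\Bigr)^{Dj}\ge e^{-j(1-q)}-\frac jD.
\]
The last step uses $1-x\ge e^{-x}(1-x^2)$ for $x\in[0,1]$ and Bernoulli's inequality. Since $j/D\le\xi/2$, averaging over the tests completes the proof.
\end{proof}

\subsection{Composition and proof of Theorem~\ref{thm:network}}

For networks $B$ and $G$, let $B\otimes G$ be obtained by replacing each edge of $B$ by a copy of $G$. If the replaced edge has color $c$, then color $c'$ in the copy becomes $(c,c')$. A copy meets the rest of the graph only at its terminals. Therefore a route of $B\otimes G$ consists of a route of $B$ and a route of $G$ for each of its edges. The same holds for every cycle that is not contained in one copy, with a cycle of $B$ in place of the route of $B$.

Composing $B$ with itself lowers the number of colors on a route at the desired rate. However, two options of a block at the bottom level could form a cycle with too many colors. We prevent this by making the options nearly identical at the lowest levels. The main point is that only $O(\log h)$ such levels are needed.

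Let $\theta=1/r$ for a positive integer $r$. We obtain $B_\theta$ from $B$ as follows. For a block whose options have length $\ell$, create $(r-1)\ell$ new colors, and extend \emph{every} option of this block by one edge of each new color. The old colors now form a $\theta$ fraction of all colors. Every route contains each new color exactly once.

Let $G_0$ be a single edge, and let
\[
G_i=B_{\theta_i}\otimes G_{i-1}.
\]
We choose the numbers $\theta_i$ with the help of random variables $Y_i$. Let $Y_0=0$. Independently of the past, let $Y_i=e^{Y_{i-1}-1}$ with probability $\theta_i$, and let $Y_i=Y_{i-1}$ otherwise. All values lie in $\{0\}\cup[1/e,1)$, and $Y_i\ge Y_{i-1}$. Write $u_i=\E[Y_i]$.

\begin{lemma}\label{lem:schedule}
There are $d=h+O(\log h)$ and reciprocals of integers $\theta_1,\dots,\theta_d$, depending only on $h$, such that $1-u_d\le2/(h+4)$ and
\begin{equation}\label{eq:schedule}
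\E\bigl[\theta_i(1-Y_{i-1})^2-Y_{i-1}^2\bigr]\le\frac1{2R}\qquad\text{for }i=1,\dots,d.
\end{equation}
\end{lemma}

\begin{proof}
As long as $u_{i-1}<1/2$, let $x=\max\{1/(2R),\,u_{i-1}/3\}$ and $\theta_i=1/\lceil1/x\rceil$. Then $x/2\le\theta_i\le x$. Since $\E[Y_{i-1}^2]\ge u_{i-1}/e$, inequality~\eqref{eq:schedule} holds.

We have $e^{y-1}-y\ge(1-y)^2/3$ for $y\in[0,1]$, and $\E[(1-Y_{i-1})^2]\ge1/4$. Therefore
\[
u_i-u_{i-1}\ge\frac{\theta_i}{12}\ge\max\Bigl\{\frac1{48R},\ \frac{u_{i-1}}{72}\Bigr\}.
\]
So $u_i$ reaches $1/2$ after $O(\log R)=O(\log h)$ levels.

We then add $h$ levels with $\theta_i=1$. On these, the left-hand side of~\eqref{eq:schedule} equals $1-2u_{i-1}\le0$. By Jensen's inequality, $1-u_i\le1-e^{-(1-u_{i-1})}$. For $x>0$,
\[
\frac1{1-e^{-x}}=\frac12+\frac12\coth\frac x2\ge\frac12+\frac1x.
\]
Hence $1/(1-u_i)$ grows by at least $1/2$ on each of these levels. It starts from at least $2$, so it ends at $(h+4)/2$ or more.
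\end{proof}

Choose a constant $\xi>0$ with $4d\xi\le1/R$ such that $Y_d\le1-\xi$ always. This is possible because $Y_d$ takes finitely many values, all below $1$. Let $B$ be given by Lemma~\ref{lem:base} for this $\xi$. Let $\miss_j(G)$ be the least fraction of colors of $G$ that are missed by all routes in a list of $j$ routes.

\begin{lemma}\label{lem:miss}
If $\varphi$ is unsatisfiable, then $\miss_j(G_i)\ge\E[Y_i^j]-i\xi$ for all $j\ge0$ and $0\le i\le d$.
\end{lemma}

\begin{proof}
For $i=0$, both sides equal $0^j$. For $i\ge1$, take $j$ routes of $G_i$ and consider the underlying routes of $B_{\theta_i}$. For a color $c$ of $B_{\theta_i}$, the colors $(c,\cdot)$ are covered by $j(c)$ routes of $G_{i-1}$. By induction, the fraction of them that is missed is at least $\E[Y_{i-1}^{j(c)}]-(i-1)\xi$.

For new colors, $j(c)=j$. For the old colors, we apply Lemma~\ref{lem:base} to each value $q$ of $Y_{i-1}$. The total missed fraction is at least
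\[
(1-\theta_i)\,\E\bigl[Y_{i-1}^j\bigr]+\theta_i\,\E\bigl[e^{-j(1-Y_{i-1})}\bigr]-i\xi=\E[Y_i^j]-i\xi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Take $G=G_d$. Edge counts multiply under $\otimes$, and the $\theta_i$ are constants, so $G$ has at most $m^{d+o(1)}$ edges. If $\varphi$ is satisfiable, rainbow routes compose to a rainbow route.

Suppose that $\varphi$ is unsatisfiable. By Lemmas~\ref{lem:schedule} and~\ref{lem:miss}, a route contains at most a $1-u_d+d\xi\le\alpha$ fraction of the colors.

We prove the bound on cycles for each $G_i$ by induction. Cycles inside one copy of $G_{i-1}$ are covered by the induction hypothesis. Any other cycle $C$ follows two options of one block of $B_\theta$, where $\theta=\theta_i=1/r$. Let these options have length $r\ell$, and let $N'$ be the number of colors of $G_{i-1}$. Then $|C|=2r\ell N'$.

Each of the $(r-1)\ell$ new colors of the block carries two routes of $G_{i-1}$. Each of the other $2\ell$ edges of the two options carries one. Therefore
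\begin{align*}
\frac{2\col(C)}{|C|}&\le(1-\theta)\bigl(1-\miss_2(G_{i-1})\bigr)+2\theta\bigl(1-\miss_1(G_{i-1})\bigr)\\
&\le1+\E\bigl[\theta(1-Y_{i-1})^2-Y_{i-1}^2\bigr]+2d\xi\le1+\frac1R,
\end{align*}
by Lemma~\ref{lem:miss} and~\eqref{eq:schedule}.
\end{proof}

\subsection{From networks to TSP}\label{sec:totsp}

The following construction is a variant of the one by Li~\cite{Li}. Let $G$ be given by Theorem~\ref{thm:network}, and let $N=|U|$. We may assume that every color occurs on some edge. Otherwise $\varphi$ is unsatisfiable, and we output a triangle with unit weights and $W=\bar\eta=0$.

Replace each edge of $G$ by a path of $R+1$ \emph{light} edges of weight $1$. If the edge has color $c$, put the $i$-th inner vertex of its path into the \emph{class} $(c,i)$, for $i=1,\dots,R$. The original vertices of $G$ form the \emph{root class}.

A \emph{rope} is a path of three edges, each of weight $M=3(R+1)N$, with two new inner vertices. Join the vertices of each class $(c,i)$ into a cycle of ropes. A class with one vertex gets one closed rope. Join the vertices of the root class into a path of ropes from $s$ to $t$. Call the resulting graph $\Gamma$, and let $W_0$ be the total weight of its ropes.

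Every rope has four cities of its own, located at its two ends and its two inner vertices. Every vertex of $\Gamma$ thus hosts a city, and $n=O(R\,|E(G)|)$. The weight of an edge between two cities is the distance between their locations in $\Gamma$, plus $1/n$. These weights are positive and metric.

The prediction $P$ consists of the three pairs of consecutive cities along each rope. The locations of each such pair are at distance exactly $M$. Finally, set
\[
W=W_0+(R+1)N+1,\qquad\bar\eta=(R+1)N+1.
\]

\begin{lemma}\label{lem:tours}
Every tour has weight at least $W$. If $\varphi$ is unsatisfiable, every tour has weight at least $W+2R(1-\alpha)N$.
\end{lemma}

\begin{proof}
A tour $X$ gives a closed walk through all vertices of $\Gamma$ of weight $w(X)-1$. The three edges of a rope are traversed with the same parity. If this parity is odd, the rope contributes at least $3M$. If it is even, at most one of the three edges is unused, so the rope contributes at least $4M$. If any rope is even, then
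\[
w(X)\ge W_0+M+1=W+2(R+1)N,
\]
and both claims hold.

Assume now that all ropes are odd. The light edges of the walk then have odd degree exactly at $s$ and $t$. So the light edges replacing one edge of $G$ all have the same parity, and the edges of $G$ with odd parity form an $\{s,t\}$-join $J$. This join decomposes into a route and cycles. In particular, $|J|\ge N$, which proves the first claim.

There are $R(N-\col(J))$ classes whose color does not occur on $J$. Contract each of them, with its ropes, into a node, and contract the rest of $\Gamma$ into one more node. The walk remains connected, so it uses at least $R(N-\col(J))$ distinct light edges incident to these classes. None of them comes from an edge of $J$, so each is traversed at least twice. The light edges of the walk therefore weigh at least
\[
(R+1)|J|+2R\bigl(N-\col(J)\bigr).
\]
If $\varphi$ is unsatisfiable, Theorem~\ref{thm:network} gives $\col(J)\le\alpha N+\frac{R+1}{2R}(|J|-N)$. Substituting this, the light edges weigh at least $(R+1)N+2R(1-\alpha)N$.
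\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\varphi$ is satisfiable. A subdivided rainbow route meets every class. Together with all ropes, it forms a connected graph with even degrees. Follow an Euler tour of this graph, and visit the four cities of each rope when that rope is traversed.

This gives a tour $X^*\supseteq P$ of weight at most $W$, which is optimal by Lemma~\ref{lem:tours}. Its edges outside $P$ weigh at most $(R+1)N+1=\bar\eta$.

Suppose that $\varphi$ is unsatisfiable. Since $\frac4h-\frac4{h+4}=\frac{16}R$, we have
\[
\frac{2R(1-\alpha)}{R+1}\ge2-2\alpha-\frac2R=2-\frac4h+\frac{12}R.
\]
Lemma~\ref{lem:tours} now gives
\[
\OPT-W\ge\Bigl(2-\frac4h\Bigr)(R+1)N+12>\Bigl(2-\frac4h\Bigr)\bar\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For small $\eps$, Theorem~\ref{thm:upper} achieves the coefficient $2-\eps$ with some $h=4/\eps-O(\log(1/\eps))$. Hence $\delta(\eps)\le1/h$, which is the upper bound.

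For the lower bound, apply Theorem~\ref{thm:lower} with $h=\lceil4/\eps\rceil$. An algorithm with coefficient $2-\eps$ returns a tour of weight at most $W+(2-4/h)\bar\eta$ exactly when $\varphi$ is satisfiable. If it runs in time $2^{O(n^\delta)}$, it decides 3-SAT in time $2^{m^{\delta d+o(1)}}$. Thus $\delta\ge\sigma/d$, where $d=4/\eps+O(\log(1/\eps))$.
\end{proof}

\begin{remark}
The lower bound extends to randomized algorithms whose guarantee holds in expectation, if $\sigma$ is defined using bounded-error algorithms. Take $h=\lceil4/\eps\rceil+1$ and apply Markov's inequality to $w(X)-\OPT\ge0$. A satisfiable formula is then recognized with constant probability.
\end{remark}

\section{Conclusions}

For small $\eps$, improving the guarantee $\OPT+2\eta$ to $\OPT+(2-\eps)\eta$ takes time $\exp(n^{\Theta(\eps)})$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. If 3-SAT requires time $\exp(m^{1-o(1)})$, the exponent of $n$ is $\eps/4$ up to lower-order terms. The algorithm serves to show that the reduction is tight, and is not meant for practical use.

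Our bounds are asymptotic in $\eps$, so they do not determine the time needed for a particular coefficient such as $1$. The hard instances also have very small relative error $\eta/\OPT$, and they give no information about heatmaps whose error is a constant fraction of the optimum.

\end{document}
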